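# The Worst-case Cost of Reversed-order Pruning: An Exponential Lower Bound and an Algorithm with the Same Base

Claude

*Autonomous unpublished manuscript*

## Abstract

The reversed-order PC algorithm of Zhang, Tian, Johnson, Zhang and Jiang runs its conditional independence (CI) tests from the largest conditioning sets to the smallest, with the aim of speeding up causal discovery on dense graphs. We determine how far any algorithm with this schedule can be improved in the worst case. We assume an exact yes/no CI oracle for a DAG on $n$ observed variables, and we require algorithms to be correct on every DAG.

Let $s\ge2$ bound the size of the undirected cliques of the true CPDAG, and let $\gamma_s\in(1,2)$ solve $\gamma(\gamma-1)^{s-1}=1$. Every algorithm whose conditioning sets never increase in size needs $\Omega(\gamma_s^n/n)$ tests on some such DAG, even with randomization. One deterministic algorithm of this kind uses $O(n^5\gamma_s^n)$ tests without knowing $s$. For $s=2$ the base is the golden ratio. In contrast, $n^{s+5}$ tests suffice for an algorithm whose conditioning sets never decrease in size. Reversing the order can therefore cost an exponential factor. We show that its largest possible gain is quasi-polynomial.

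## 1 Introduction

Constraint-based causal discovery recovers a causal graph, up to Markov equivalence, from CI tests. Its standard method is the PC algorithm [2], which tries conditioning sets of size $0,1,2,\ldots$ and deletes an edge when it finds an independence. The number of tests is the main obstacle to using PC on large or dense graphs.

Several methods start from large conditioning sets. Zhang et al. [1] observed that a separating set can often be enlarged by redundant nodes. They reversed the stages of PC and reported a six-fold speed-up on simulated 95-node graphs before parallelization. Giudice et al. [3] test from both ends, and Chen et al. [4] use large conditioning sets to find non-ancestral relations.

Other work counts tests without restricting their order. Mokhtarian et al. [5] proved the bounds $O(n^2+nd^22^d)$ and $\Omega(n^2+nd2^d)$ for maximum in-degree $d$. Franquesa Monés et al. [7], building on [6, 8], proved the bounds $n^{O(s)}$ and $2^s-s-1$, where $s$ is the size of the largest undirected clique of the CPDAG.

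These results leave open what the direction of the schedule itself costs. A reversed-order algorithm could choose its tests far more carefully than the one in [1], and might hope to match the bound $n^{O(s)}$. We show that it cannot, and we find its optimal exponential base. All results concern algorithms that use an exact yes/no oracle and are correct on every DAG. Our contributions are the following.

- **An exponential lower bound.** For every $s\ge2$ there is a dense DAG, with undirected cliques of size at most $s$, on which every reverse-order algorithm makes $\Omega(\gamma_s^n/n)$ tests. Here $\gamma_2=1.618\ldots$, $\gamma_3=1.754\ldots$, and $\gamma_s\to2$.
- **An algorithm with the same base.** A single reverse-order algorithm makes $O(n^5\gamma_s^n)$ tests on all DAGs with undirected cliques of size at most $s$, for every $s\ge2$.
- **A comparison of the two directions.** A forward-order algorithm makes at most $n^{s+5}$ tests. If any deterministic algorithm makes $Q$ tests on a DAG, this forward algorithm makes at most $n^{\log_2Q+7}$. An example shows that the exponent is asymptotically tight.

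Section 2 defines the model. Sections 3 and 4 give the lower and upper bounds, Section 5 treats the forward order, and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Bayesian Networks

Let $G$ be a DAG on $V=\{1,\ldots,n\}$, with $n\ge3$. We write $T+v$ for $T\cup\{v\}$. The parents of $v$ are $pa(v)$, and its *family* is $fam(v)=pa(v)+v$. A node counts as its own ancestor and descendant. The ancestors of a set $T$ are $an(T)$, and $T$ is *ancestral* if $an(T)=T$. The *moral graph* joins two nodes when they lie in a common family.

The *CPDAG* has the skeleton of $G$. It directs exactly those edges whose direction is shared by all DAGs Markov equivalent to $G$. We write $s(G)$ for the size of its largest clique of undirected edges.

We write $a\perp b\mid K$ for d-separation and use the following standard facts.

**(F1)** $a\perp b\mid K$ holds if and only if $K$ separates $a$ from $b$ in the moral graph of $G[an(K+a+b)]$. It holds whenever $pa(b)\subseteq K$ and $K+a$ contains no descendant of $b$ [11].

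**(F2)** If $a\perp b\mid K$ and $a\perp b\mid K+v$, then $a\perp v\mid K$ or $b\perp v\mid K$ [12].

**(F3)** Two DAGs are equivalent if and only if they have the same skeleton and v-structures [13]. Equivalent DAGs are connected by successive reversals of *covered* edges, which are the edges $a\to b$ with $pa(b)=fam(a)$ [14].

**(F4)** A DAG without v-structures has a chordal skeleton. Every node of a chordal graph is a source in some acyclic orientation without v-structures [11, 15].

**Lemma 1.** *Suppose that $G[Z]$ has no v-structure and that all nodes of $Z$ have the same parents outside $Z$. For each $z\in Z$, the edges inside $Z$ can be reoriented to give an equivalent DAG in which $z$ has no parent in $Z$. In particular, every clique in $Z$ has at most $s(G)$ nodes.*

The proof is in Appendix A.

### 2.2 Forward-order and Reverse-order Learners

We assume the Markov and faithfulness conditions, no latent variables, and exact tests. A test $(a,b\mid K)$ therefore reports whether $a\perp b\mid K$. Its *order* is $|K|$, and its *span* is $K+a+b$.

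A *learner* chooses tests adaptively and outputs the correct CPDAG for every DAG on $V$. A randomized learner must succeed with probability at least $2/3$ on every DAG. A learner is *reverse-order* if the orders of its tests never increase, and *forward-order* if they never decrease. It may skip tests or entire stages, and its other computation is unrestricted. PC is forward-order, and the algorithm of [1] is reverse-order.

For $T\subseteq V$, let $H_T$ be the graph on $T$ that joins $a$ and $b$ unless $a\perp b\mid T\setminus\{a,b\}$. To *inspect* $T$ is to compute $H_T$, which takes $\binom{|T|}2$ tests of order $|T|-2$. Fact (F1) has two consequences.

**(H1)** If $T$ is ancestral, then $H_T$ is the moral graph of $G[T]$.

**(H2)** If $a,b$ are non-adjacent in $H_T$ and $v\in an(T)\setminus T$, then they are non-adjacent in $H_{T+v}$.

### 2.3 The Base $\gamma_s$

For $s\ge2$, let $\gamma=\gamma_s$ be the unique root of $\gamma(\gamma-1)^{s-1}=1$ in $(1,2)$. It increases with $s$, and $\gamma_2=(1+\sqrt5)/2$. The expansion $\gamma^m=\sum_j\binom mj(\gamma-1)^j$ gives

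$$\binom mj\le\gamma^{\,m+j/(s-1)}\qquad(0\le j\le m).\tag{1}$$

The largest term of the expansion has index $j_m=\lfloor(m+1)(\gamma-1)/\gamma\rfloor\le m/2$. Hence

$$\binom m{j_m}\ge\frac{\gamma^{\,m+j_m/(s-1)}}{m+1}.\tag{2}$$

## 3 A Lower Bound for Reverse Order Pruning

A reverse-order learner cannot return to a stage that it has left. It must therefore run tests that a later answer would have shown to be unnecessary. The following lemma identifies tests that cannot be skipped.

**Lemma 2.** *Let $D$ be a DAG without v-structures. Suppose that $K+a+b$ is a clique, that a topological order begins with $K,a,b$, and that every other node descends from a common child of $a$ and $b$. Then deleting $a\to b$ changes the answer to $(a,b\mid K)$ and to no other test. On any DAG equivalent to $D$, every learner runs this test with probability at least $1/3$.*

The proof is in Appendix A. Lower bounds based on deleting one edge appear in [7, 8], and pairs of DAGs that differ in a single test appear in [9]. The new step is to force these tests on a DAG that an unrestricted learner can recover cheaply.

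### 3.1 A Motivational Example

Let $G$ have sources $1$ and $2$, and let

$$pa(3)=\{1,2\},\quad pa(4)=\{1,2,3\},\quad pa(5)=\{2,3,4\},\quad pa(6)=\{2,3,4,5\}.$$

The only undirected edges of its CPDAG are $3-4$ and $5-6$. Adding the edge $1\to2$ gives a DAG $P$ without v-structures, in which $\{2,\ldots,6\}$ is an undirected clique.

The two DAGs differ only in the test $(1,2\mid\emptyset)$, which a reverse-order learner reaches last. Until then it behaves on $G$ as it does on $P$. Applying Lemma 2 to suitable reorientations of $P$ forces the tests $(2,3\mid K)$ for all nonempty $K\subseteq\{4,5,6\}$.

### 3.2 The General Construction

Fix $2\le L<n$. Split the nodes $L+1,\ldots,n$ into consecutive blocks of $s$ nodes, where the last block may be shorter. Number the blocks $1,\ldots,k$, so that $k=\lceil(n-L)/s\rceil$.

In the DAG $G_{n,s,L}$, the nodes $1,\ldots,L$ are sources, and a node $v$ in block $c$ has

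$$pa(v)=\{c,c+1,\ldots,v-1\}.$$

Each block after the first drops one old parent, which fixes the direction of its edges to earlier blocks. The families still grow by $s-1$ nodes per full block.

**Theorem 1.** *Let $n\ge3$ and $s\ge2$. For a suitable $L$, the DAG $G=G_{n,s,L}$ has $s(G)\le s$ and $\Theta(n^2)$ edges, and every reverse-order learner makes at least $\gamma_s^n/(48n)$ tests on $G$ in expectation.*

The proof is in Appendix B.

**Comparison with earlier lower bounds.** The bounds in [5, 7, 8] apply to tests in any order. No such bound can be superpolynomial for fixed $s$, because of the algorithm in [7]. Theorem 1 is exponential already for $s=2$. For large $s$, it shows that the worst-case base of every reverse-order learner is close to that of exhaustive search.

The theorem uses the requirement that the learner be correct on all DAGs. It makes no claim about algorithms that may fail whenever $s(G)>s$.

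## 4 A Reverse Order Algorithm with the Optimal Base

### 4.1 Find the Skeleton

The algorithm maintains an ancestral set $U$ and its moral graph $M=H_U$. Every non-adjacent pair not contained in $U$ has already been separated by a test.

Families inside $U$ are cliques of $M$. To find the remaining separations, it therefore suffices to inspect the sets $C+x$ with $C$ a clique of $M$. This alone can be too expensive, so the algorithm also searches for a smaller set to replace $U$. It looks for a set on which an edge of $M$ disappears. Largest separating sets are the central object of [1], and disappearing edges are used to find ancestral information in [10]. Here we must find such a set without exhaustive search, and verify it using only tests of the current or higher orders.

A node is *simplicial* if its neighbors form a clique. A *peeled subset* of $U$ is a set obtained from $U$ by repeatedly deleting a node that is simplicial in the remaining induced subgraph of $M$. The set $U$ itself counts as peeled.

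**Definition 1.** An inspected set $T\subsetneq U$ is *certified* if both of the following hold.

- **(a)** Every set $T+v$ with $v\in U\setminus T$ has been inspected, and some pair of nodes of $T$ is non-adjacent in $H_T$ but adjacent in every $H_{T+v}$.
- **(b)** Every peeled subset $T'\supsetneq T$ has been inspected and satisfies $H_{T'}=M[T']$.

**Definition 2.** If $M$ has a clique with at least $n/3$ nodes, fix one such clique $B$. A *probe* of $U$ is a set $T\subseteq U$ such that

$$|(T\mathbin{\triangle}N[z])\cap B|\le n/400\quad\text{for some }z\in U,$$

where $N[z]$ consists of $z$ and its neighbors in $M$. If there is no such clique, $U$ has no probes.

**Algorithm 1.** Set $U=V$ and inspect $V$. For each stage $t=n,n-1,\ldots,2$:

1. Inspect every probe of $U$ that has $t$ nodes. If one is certified, replace $U$ by it.
2. Inspect every $t$-node set $C+x\subseteq U$ for which $C$ is a clique of $H_U$ with $t-1$ nodes.

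No set is inspected twice. The pairs that are never separated form the output skeleton.

**Proposition 1.** *On every DAG, Algorithm 1 finds a separating set for every non-adjacent pair.*

The proof is in Appendix C.1.

### 4.2 Infer the CPDAG

Consider an unshielded triple $a-c-b$. If $c$ is a collider, it lies in no separating set of $a,b$. Otherwise it lies in all of them. The recorded separating sets therefore determine the v-structures, and the usual orientation rules [17] give the CPDAG without further tests.

**Theorem 2.** *Algorithm 1 is a deterministic reverse-order learner. For every $s\ge2$ and every DAG with $s(G)\le s$, it makes $O(n^5\gamma_s^n)$ tests. The implied constant is absolute.*

The proof is in Appendix C.2. We have not optimized the constant or the polynomial factor.

## 5 Comparison with the Forward Order

The algorithm of [7] grows an ancestral set using two kinds of evidence, which go back to [6]. We use the same evidence in a schedule whose orders never decrease.

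The algorithm maintains a list $A$ of nodes. A node $v\notin A$ is *refuted* if the tests so far show either of the following.

- **(i)** For some $T\supseteq A$ with $v\notin T$, a pair not contained in $A$ is non-adjacent in $H_T$ and adjacent in $H_{T+v}$.
- **(ii)** Some $x\in A$ is adjacent to $v$ in $H_{A+v}$, but another test separates $x$ from $v$.

**Algorithm 2.** Start with $A$ empty. For each stage $t=2,\ldots,n$:

1. Inspect every $t$-node superset of $A$. Put $j=t-|A|$, and let $E$ be the set of unrefuted nodes outside $A$.
2. If every $(j-1)$-node subset of $E$ contains a separated pair, append one node of $E$ to $A$.

The output is formed from the separating sets as in Section 4.

**Theorem 3.** *Algorithm 2 is a deterministic forward-order learner. It makes at most $n^{s(G)+5}$ tests on every DAG $G$.*

**Corollary 1.**

1. *If any deterministic learner makes $Q\ge1$ tests on $G$, then Algorithm 2 makes at most $n^{\log_2Q+7}$ tests on $G$.*
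2. *There is a sequence of DAGs on which Algorithm 1 makes at most $Q=2^{(1+o(1))\log_2^2n}$ tests, while every forward-order learner makes at least $n^{(1-o(1))\log_2Q}$ tests in expectation.*

The proofs are in Appendix D.

## 6 Conclusion

For undirected cliques of size at most $s\ge2$, the optimal worst-case number of tests of a reverse-order learner is $\gamma_s^n$, up to polynomial factors. A forward-order learner needs only polynomially many tests when $s$ is fixed. Reversal can help on particular graphs, but its gain is at most quasi-polynomial in the sense of Corollary 1.

These are worst-case oracle results, so they are compatible with the simulations in [1]. We have not determined the reverse-order complexity for $s=1$. The lower bounds also do not cover methods that use the numerical values of test statistics.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $R$ be the common set of parents outside $Z$. By (F4), reorient $G[Z]$ acyclically, without v-structures, and with $z$ as a source.

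A new directed cycle would leave $Z$ and return through a node of $R$. That node would be both a descendant and a parent of some node of $Z$ in $G$, which is impossible. Nodes outside $Z$ keep their parents. In both DAGs, the v-structures at a node of $Z$ are exactly those formed by non-adjacent pairs in $R$. Thus the DAGs are equivalent by (F3).

Choosing either end of an edge inside $Z$ as $z$ shows that the edge is undirected in the CPDAG. ∎

**Proof of Lemma 2.** Let $D'$ be $D$ without $a\to b$. First take a test whose span is not contained in $K+a+b$. In both DAGs, the ancestors of the span include $a$, $b$ and a common child. The two ancestral sets therefore coincide. Their moral graphs both equal the induced skeleton of $D$, because the common child restores the edge $ab$ in $D'$. The answers agree by (F1).

Inside $K+a+b$, every pair other than $a,b$ is adjacent in both DAGs. In $D'$, the set $K$ separates $a,b$. No proper subset does, since every node of $K$ is a common parent.

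Now run a learner on $D$ and $D'$ with the same random bits. The executions coincide unless it asks $(a,b\mid K)$. It outputs the CPDAG of $D$ with probability at least $2/3$ on $D$ and at most $1/3$ on $D'$. Hence it asks this test with probability at least $1/3$. Equivalent DAGs give the same oracle. ∎

## Appendix B. Proof of Theorem 1

Let $G=G_{n,s,L}$. Obtain $P$ from $G$ by adding all edges $u\to v$ with $u<v\le L$. Every parent set of $P$ is a clique, so $P$ has no v-structure.

**Undirected cliques.** Consider any DAG obtained from $G$ by reorienting edges only inside blocks. We check that all its covered edges lie inside blocks.

A node in block $c$ has $L+(c-1)(s-1)\ge2$ parents outside its block. Thus no edge leaving one of the $L$ sources is covered. If $c'<c$, the node numbered $c'$ is a parent of every node in block $c'$ and is adjacent to no node in block $c$. Thus no edge between these blocks is covered.

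By (F3), only edges inside blocks can be undirected in the CPDAG. Hence $s(G)\le s$.

**High-order tests agree on $G$ and $P$.** A span with more than $L$ nodes contains a descendant of $L+1$. Its ancestors form the same initial segment of $1,\ldots,n$ in both DAGs. The moral graphs on that segment agree, since $pa(L+1)=\{1,\ldots,L\}$. Thus $G$ and $P$ agree on all tests of order at least $L-1$.

A reverse-order learner runs all its tests of these orders before any others. With the same random bits, it therefore runs the same tests of order $L-1$ on $G$ and on $P$.

**Tests forced on $P$.** The set $W=\{k,\ldots,n\}$ is a clique of $P$. Fix $K\subseteq\{k+2,\ldots,n\}$ with $|K|=L-1$. Orient the skeleton of $P$ according to the order

$$K,\quad k,\quad k+1,\quad\text{the rest of }W,\quad k-1,\ k-2,\ \ldots,\ 1.$$

A node $i<k$ now has parents $\{i+1,\ldots,L+is\}$. These form a clique that contains $i+1$ and $i+2$. The new DAG therefore has no v-structure and is equivalent to $P$.

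The rest of $W$ consists of common children of $k$ and $k+1$. If $k>1$, then $k-1$ is also a common child, and all smaller nodes descend from it. Lemma 2 thus applies to $(k,k+1\mid K)$. Summing over $K$, the expected number of tests on $G$ is at least

$$\frac13\binom{n-k-1}{L-1}.\tag{3}$$

**Choice of $L$.** Put $g(m)=m+j_m/(s-1)$. Then $g(1)=1$, and the increments of $g$ lie between $1$ and $2$. Take the largest $m$ with $g(m)\le n-2$, so that $g(m)>n-4$. Set $L=m-j_m+1$, which satisfies $2\le L<n$.

We have $n-L=(n-1-m)+j_m\le s(n-1-m)$, so $k\le n-1-m$. By (2), the quantity in (3) is at least

$$\frac13\binom m{j_m}\ge\frac{\gamma^{n-4}}{3n}\ge\frac{\gamma^n}{48n}.$$

Finally, $G$ has at least $L(n-L)$ edges. Both $L>m/2$ and $n-L>j_m$ are $\Omega(n)$, uniformly in $s$. ∎

## Appendix C. Analysis of Algorithm 1

### C.1 Proof of Proposition 1

We show by induction that $U$ is ancestral and that every non-adjacent pair not contained in $U$ has been separated. Suppose that a certified set $T$ replaces $U$. Condition (a) and (H2) imply that $T$ is ancestral.

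Take a topological order of $G[U]$ that begins with $T$, and let $A_i$ be its first $i$ nodes. The set $A_{|U|}=U$ is peeled. If $A_i$ is peeled and $i>|T|$, then (b) and (H1) show that $M[A_i]$ is the moral graph of $G[A_i]$. The neighbors of the last node in this graph are exactly its parents. That node is simplicial, so $A_{i-1}$ is peeled as well.

Every edge of $M$ with an end outside $T$ joins the last node of some such $A_i$ to a neighbor in $M[A_i]$. It is therefore an edge of $G$. Consequently, a non-adjacent pair in $U$ that is not contained in $T$ was separated when $U$ was inspected. This completes the induction.

It remains to consider a non-adjacent pair $x,y$ in the final set $U$, with $x$ before $y$ in a topological order. The set $fam(y)$ is a clique of $H_U$, and $fam(y)+x\subseteq U$. The final $U$ is current in Step 2 of every stage $t\le|U|$. Hence $fam(y)+x$ is inspected, which separates $x,y$ by (F1). ∎

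### C.2 Proof of Theorem 2

All tests in stage $t$ have order $t-2$. By Proposition 1 and Section 4.2, Algorithm 1 is a reverse-order learner. It remains to count its tests.

Fix a current set $U$, and put $D=G[U]$ and $M=H_U$. Since $U$ is ancestral, tests inside $U$ have the same answers in $D$ and $G$. Replacing $D$ by an equivalent DAG preserves the equivalence class of $G$, so $s(D)\le s$.

A set $T\subseteq U$ *breaks* an edge $ab$ of $M$ if it contains $a,b$ and they are non-adjacent in $H_T$. Let $\tau(U)$ be the largest size of a set that breaks an edge, or $0$ if there is none. Then $\tau(U)<|U|$, and a largest breaking set is ancestral by (H2).

Call $A\subseteq U$ *settled* in $D$ if it is ancestral and every edge of $M$ with an end outside $A$ is an edge of $D$.

**Lemma 3.** *Every ancestral set $A$ with $|A|\ge\tau(U)$ is settled.*

*Proof.* Suppose that $a\notin A$ and that $ab$ is an edge of $M$ but not of $D$. The ancestral set $A\cup an(\{a,b\})$ contains no common child of $a,b$. It therefore breaks $ab$. But it has more than $\tau(U)$ nodes. ∎

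**Lemma 4.** *Let $A$ be settled and $w\notin A$. List $an(w)\setminus A$ in topological order as $v_1,\ldots,v_q=w$. Then $v_i\to v_{i+1}$ and $pa(v_{i+1})\subseteq fam(v_i)$ for all $i<q$.*

*Proof.* Suppose that $v$ has a parent outside $A$, and let $v'$ be the latest such parent. Any other parent of $v$ is adjacent to $v'$ in $M$, and hence in $D$. It lies in $A$ or precedes $v'$, so it is a parent of $v'$. Thus $pa(v)\subseteq fam(v')$ and $an(v)=an(v')+v$. Start at $w$ and repeat. ∎

The next lemma is where the base $\gamma_s$ enters the upper bound.

**Lemma 5.** *If $\ell\ge\tau(U)$, every family of $D$ has at most $4\gamma^n$ subsets of size $\ell$.*

*Proof.* Let $m=|fam(w)|$. We may assume $m>\ell$. The first $\ell$ nodes of $an(w)$ in topological order form a settled set by Lemma 3. Let $v_1,\ldots,v_q$ be the remaining nodes, as in Lemma 4.

Let $\kappa$ be the number of edges $v_i\to v_{i+1}$ that are not covered. The family of $v_1$ has at most $\ell+1$ nodes. Family size increases by one along a covered edge and does not increase along the other edges. Therefore

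$$m\le\ell+q-\kappa\le n-\kappa.$$

The uncovered edges split the list into $\kappa+1$ runs. Each run is a clique whose nodes have the same parents outside it. Lemma 1 gives $q\le s(\kappa+1)$. It follows that

$$m-\ell\le(s-1)\kappa+s\le(s-1)(n-m)+s.$$

Applying (1) with $j=m-\ell$ gives $\binom m\ell\le\gamma^{n+s/(s-1)}\le4\gamma^n$. ∎

The next two lemmas show that all sets needed for certification are probes.

**Lemma 6.** *Let $A$ be settled and let $B$ be a nonempty clique of $M$. Some $z\in U$ satisfies $|(A\mathbin{\triangle}N[z])\cap B|\le s$.*

*Proof.* List $B\setminus A$ in topological order as $y_1,\ldots,y_r$. If $r\le s$, take any $z\in B$. Otherwise apply Lemma 4 with $w=y_r$. The resulting list contains every $y_i$, since these nodes are pairwise adjacent in $D$.

Let $Z$ be the segment of the list from $y_1$ to $y_{s+1}$. The graph $D[Z]$ has no v-structure because $A$ is settled. The sets $pa(v)\setminus Z$ start at $pa(y_1)$ and can only shrink along $Z$. If they were all equal, Lemma 1 would rule out the clique $\{y_1,\ldots,y_{s+1}\}$. Hence some $z\in pa(y_1)$ is not a parent of $y_{s+1}$.

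By Lemma 4, $z$ is not a parent of any $y_i$ with $i\ge s+1$. It precedes these nodes, so it is non-adjacent to them in $D$, and therefore in $M$. On the other hand, $B\cap A\subseteq pa(y_1)\subseteq N[z]$. Within $B$, the sets $A$ and $N[z]$ thus differ only among $y_1,\ldots,y_s$. ∎

**Lemma 7.** *Let $A$ be settled in $D$, and let $T'\supseteq A$ be peeled. Then $T'$ is settled in some DAG equivalent to $D$.*

*Proof.* Fix a topological order of $D$ that begins with $A$. List $T'$ in this order, followed by the deleted nodes in reverse order of deletion. Orient the skeleton of $D$ by this list to obtain $D'$.

Nodes of $A$ keep their parents. The parents in $D'$ of a node $y\notin A$ form a clique of $M$. For a deleted node this holds because it was simplicial. For a node of $T'$ it holds because they are also parents in $D$.

Since $A$ is settled, every v-structure at $y$, in either DAG, has both parents in $A$. The parents of $y$ in $A$ are the same in both DAGs. Hence $D'$ is equivalent to $D$ and has moral graph $M$. The set $T'$ is ancestral in $D'$ and contains $A$, so it is settled. ∎

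**Lemma 8.** *Suppose that $s+1\le n/400$. If $U$ is current in Step 2 of stage $t$ and $H_U$ has a clique with at least $n/3$ nodes, then $\tau(U)\le t-1$.*

*Proof.* Suppose instead that $\tau(U)\ge t$, and let $T$ be a largest breaking set. It is settled by Lemma 3. By Lemma 6, $T$ and all sets $T+v$ are probes.

Let $T'\supsetneq T$ be peeled. Lemma 6, applied to the DAG from Lemma 7, shows that $T'$ is a probe. Since $T'$ is ancestral in that DAG, $H_{T'}$ is a subgraph of $M[T']$. Equality holds because $|T'|>\tau(U)$. For the same reason, the edge broken by $T$ is present in every $H_{T+v}$.

The set $U$ became current at stage $|U|$ and remained current through stage $\tau(U)$. All these sets were therefore inspected by Step 1 of stage $\tau(U)$. At that point $T$ was certified and $U$ would have been replaced, a contradiction. ∎

**Counting the tests.** Each inspection costs at most $n^2$ tests.

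First suppose that $s+1>n/400$. At most $2^n$ sets are inspected. Since $(\gamma-1)^{s-1}\ge1/2$, we have

$$\gamma\ge1+2^{-1/(s-1)}\ge2^{1-1/(2s-2)}.$$

Also $n<1200(s-1)$. Hence $2^n=O(\gamma^n)$, and the theorem holds in this case.

Now suppose that $s+1\le n/400$. With $h$ denoting binary entropy, the number of probes of any $U$ is at most

$$n\,2^{2n/3}\,2^{h(1/400)n}\le n\,2^{0.693n}\le n\gamma^n,$$

because $\log_2\gamma\ge\log_2\gamma_2>0.694$. For Step 2 of stage $t$, we count the cliques of $M$ with $t-1$ nodes. Let $\omega$ be the size of the largest clique of $M$.

*Case 1: $\omega<n/3$.* By Zykov's theorem [16], a graph with at most $n$ nodes and clique number $\omega$ has at most $(1+n/\omega)^\omega$ cliques. This expression increases with $\omega$, so it is at most $4^{n/3}\le\gamma^n$.

*Case 2: $\omega\ge n/3$.* Lemma 8 gives $\tau(U)\le t-1$. By Lemma 5, at most $4n\gamma^n$ of the cliques are contained in families.

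Let $C$ be any other clique of size $t-1$, and let $y$ be its last node in a topological order. Some $x\in C$ is non-adjacent to $y$ in $D$. Since $y$ is a sink of $D[an(C)]$, the set $an(C)$ breaks $xy$. Therefore $C=an(C)$ and $|C|=\tau(U)$.

Each pair $x,y$ gives at most one such $C$, because the union of two would be a larger ancestral set without a common child of $x,y$. There are thus at most $n^2$ such cliques.

In both cases a stage inspects $O(n^2\gamma^n)$ sets. Summing over the stages gives $O(n^5\gamma^n)$ tests. ∎

## Appendix D. Analysis of the Forward Order

### D.1 Proof of Theorem 3

We maintain that the list $A$ begins a topological order of some DAG equivalent to $G$. For the analysis, replace $G$ by that DAG. Call $v\notin A$ *admissible* if appending it preserves this property. At least one node is admissible.

Let $\omega$ be the size of the largest clique of admissible nodes. Both directions of an edge between admissible nodes occur in the equivalence class, so $\omega\le s(G)$. Since $A$ only grows, after Step 1 every superset of $A$ with at most $j$ additional nodes has been inspected.

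**Admissible nodes are never refuted.** Let $v$ be admissible, and choose an equivalent DAG in which $A$ is ancestral and $pa(v)\subseteq A$. The neighbors of $v$ in $H_{A+v}$ are its parents, which excludes (ii).

If $v\in an(T)$, then (H2) excludes (i). Otherwise, passing from $an(T)$ to $an(T+v)$ adds only the node $v$ and moral edges inside $A+v$. Both ends of each new edge lie in the span $T+v$. Such an edge can lie on an unblocked path only if it joins the tested pair. That pair is not contained in $A+v$, so (i) is again excluded.

**If $j\ge\omega+2$, every unrefuted $v$ is admissible and satisfies $|fam(v)\setminus A|\le\omega$.** List $an(v)\setminus A$ in topological order as $u_1,\ldots,u_m=v$. Take the largest $i$ such that

$$u_l\to u_{l+1}\quad\text{and}\quad pa(u_1)\subseteq pa(u_{l+1})\subseteq fam(u_l)\qquad\text{for all }l<i.$$

By induction, each $fam(u_l)\setminus A$ with $l\le i$ is a clique. All nodes of $Z=\{u_1,\ldots,u_i\}$ have the same parents outside $Z$, namely $pa(u_1)\subseteq A$. By Lemma 1 they are all admissible, so $|fam(u_i)\setminus A|\le\omega$.

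It suffices to show that $i=m$. Suppose not, and put $u=u_{i+1}$. There are three cases. Each test used below has a span containing $A$ and at most $\omega+2$ other nodes, so it has been run.

*Case 1: $u_i$ is not a parent of $u$.* Neither node is an ancestor of the other, and $K=A\cup pa(u_i)$ separates them. Directed paths from them to $v$ avoid $K$. Followed until they first meet, these paths form a path whose only collider is an ancestor of $v$. Thus $K+v$ does not separate $u_i,u$, and $v$ is refuted by (i).

*Case 2: $u_i\to u$, and $u$ has a parent $p\notin fam(u_i)$.* The set $K=(A\cup pa(u_i))\setminus\{p\}$ separates $p,u_i$. Adding $v$ opens the path $p\to u\leftarrow u_i$, so $v$ is refuted by (i).

*Case 3: $u_i\in pa(u)\subseteq fam(u_i)$, and some $x\in pa(u_1)$ is not a parent of $u$.* The set $K=(A\cup pa(u))\setminus\{x\}$ separates $x,u$. A directed path through $u_1$ shows that $x$ is adjacent to $v$ in $H_{A+v}$.

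If $K$ separates $x,v$, then $v$ is refuted by (ii). Otherwise $u\ne v$, and a directed path from $u$ to $v$ shows that $K$ does not separate $u,v$ either. By (F2), $K+v$ does not separate $x,u$, so $v$ is refuted by (i).

Each case contradicts the choice of $v$, so $i=m$.

**Correctness.** If the condition in Step 2 holds, then $\omega\le j-2$, because admissible nodes lie in $E$ and adjacent nodes are never separated. Every node of $E$ is then admissible, and the invariant is preserved.

At the end, every prefix of $A$ and every superset of $A$ with at least two nodes has been inspected. These include all such prefixes of one topological order. By (F1), every non-adjacent pair has been separated.

**Number of tests.** Suppose that $j=s(G)+2$. Then $E$ is exactly the set of admissible nodes. Two non-adjacent nodes $u,v\in E$, with $u$ earlier, are separated by the inspection of $(A\cup fam(v))+u$. A subset of $E$ without a separated pair is therefore a clique and has at most $j-2$ nodes. Thus Step 2 appends a node.

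It follows that $j$ never exceeds $s(G)+2$. There are at most $n$ stages. Each inspects at most $n^{s(G)+2}$ sets, using at most $n^2$ tests per set. ∎

### D.2 Proof of Corollary 1

For the first part, we use Theorem 2 of [7]: any collection of fewer than $2^{s(G)}-s(G)-1$ tests has the same answers on $G$ and on some non-equivalent DAG. Thus $Q\ge2^{s(G)}-s(G)-1$, which together with $Q\ge1$ gives $s(G)\le\log_2Q+2$. Now apply Theorem 3.

For the second part, let $n$ be large and put $d=\lceil\log_2^2n\rceil$. Let $P_d$ have an edge $u\to v$ exactly when $0<v-u\le d$. It has no v-structures. It has at most $n2^d$ nonempty cliques, each with at most $d+1<n/3$ nodes. Algorithm 1 has no probes on this DAG and makes at most $Q=n^42^d$ tests.

By (F1), a separating set in $P_d$ must contain $d$ consecutive nodes. Every test of order below $d$ therefore reports dependence, on $P_d$ and on all its relabelings. A forward-order learner runs its tests of these orders first. The probability that it runs a given one is thus the same on every relabeling.

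Given $(a,b\mid K)$ with $|K|=d-1$, choose a relabeling whose topological order begins with $K,a,b$. The next node is a common child of $a,b$, and all later nodes descend from it. By Lemma 2, the test is run with probability at least $1/3$. The expected number of tests on $P_d$ is therefore at least

$$\frac13\binom n2\binom{n-2}{d-1}=n^{(1-o(1))d}=n^{(1-o(1))\log_2Q}.\qquad∎$$
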